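# One-Pass Low-Rank Approximation of Every Bounded Matrix in Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the rank $k$ approximation of a matrix $M\in[-1,1]^{m\times n}$ whose columns arrive in random order, each entry being observed with probability $\delta$. The SLA algorithm of Yun, Lelarge and Proutiere uses one pass and $O(k(m+n))$ memory, but its guarantee is informative only if $ks_{k+1}(M)=o(\sqrt{mn})$. We remove this condition. With one pass, the same memory, and $O(\delta kmn)$ expected time, our algorithm returns a matrix $\hat M$ of rank at most $k$ such that, for every $M$,
$$\mathbb E\|M-\hat M\|_F^2\le\|M-M^{(k)}\|_F^2+mn\cdot O\Big(\frac{k}{\delta m}+\frac{k\log m}{\delta n}+\Big(\frac{k\log m}{\sqrt n}\Big)^{4/5}\Big),$$
where $M^{(k)}$ is an optimal rank $k$ approximation. Throughout the range of $\delta$ covered by SLA, the remainder is within a factor $O(\log m)$ of the best possible with unlimited memory. We also prove that a term independent of $\delta$ is unavoidable under the memory constraint.

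## 1 Introduction

Suppose that the columns of $M$ are presented once, with their indices, in uniformly random order, and that each entry is revealed independently with probability $\delta$. We want to compute both factors of a rank $k$ approximation $\hat M$ using only the $O(k(m+n))$ memory that these factors occupy. We measure its quality by the *excess error*
$$\mathcal E(\hat M)=\frac{\|M-\hat M\|_F^2-\|M-M^{(k)}\|_F^2}{mn}.$$

Yun, Lelarge and Proutiere [YLP15a] designed SLA for this model. For $M\in[0,1]^{m\times n}$, $m\le n$ and $\log^4(m)/m\le\delta\le m^{-8/9}$, they prove that with probability $1-k\delta$,
$$\frac{\|M^{(k)}-\hat M\|_F^2}{mn}=O\Big(k^2\frac{s_{k+1}^2(M)}{mn}+\frac{k^2\log m}{\sqrt{\delta m}}\Big).\tag{1}$$
The first term does not decrease with $\delta$. For instance, (1) gives no vanishing bound when $k=1$ and $M$ consists of two equal diagonal blocks of ones.

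We present an algorithm, Learn–Test–Freeze (LTF), that needs no assumption on the spectrum. Theorems 7 and 9 show that for all $m\ge3$, $n$, $k$, $\delta$ and $M\in[-1,1]^{m\times n}$, it uses $O(k(m+n))$ memory and $O(\delta kmn)$ expected time, and
$$\mathbb E\,\mathcal E(\hat M)=O\Big(\frac{k}{\delta m}+\frac{k\log m}{\delta n}+\Big(\frac{k\log m}{\sqrt n}\Big)^{4/5}\Big).\tag{2}$$
The right-hand side is $O(k\log(m)/(\delta(m\wedge n)))$ whenever $\delta(m\wedge n)\le n^{2/5}$, which includes the range of (1). In that range, Corollary 8 gives
$$\mathbb E\frac{\|M^{(k)}-\hat M\|_F^2}{mn}=O\Big(k\frac{s_{k+1}^2(M)}{mn}+\frac{k\log m}{\delta m}\Big).$$
Thus $k^2$ becomes $k$ and $\sqrt{\delta m}$ becomes $\delta m$. Moreover, the first term disappears as soon as $s_{k+1}(M)/s_k(M)$ is bounded away from 1.

Theorem 10 provides two lower bounds.

- For $\delta\le1/2$, every estimator has worst-case excess error $\Omega(\min\{1,k/(\delta(m\wedge n))\})$. Hence (2) is optimal up to $O(\log m)$ if $\delta(m\wedge n)\le n^{2/5}$. It is optimal up to a constant if $n\ge m\log m$ and $\delta m\le(n/\log^2m)^{2/5}$.
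- One pass with $S$ bits of memory costs $\Omega(k/\sqrt S)$ in a wide range of $S$, even when $\delta=1$.

These results have limits. The bound (2) holds in expectation, and we obtain tail bounds only through Markov's inequality. We use the randomness of the whole column order. For dense sampling, a gap remains between the exponents $2/5$ and $1/2$ of $n$. Our upper bounds count real numbers and exact arithmetic operations.

**Notations.** We write $f\lesssim g$ or $f=O(g)$ for an inequality up to an absolute constant. Singular values $s_i(A)$ and eigenvalues $\lambda_i(A)$ are in decreasing order, and $\Lambda_r(A)=\sum_{i\le r}\lambda_i(A)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $A^*$ is the conjugate transpose. All projectors are orthogonal. We set $L=\log m$, $\Sigma=MM^\top/(mn)$, $\lambda_i=\lambda_i(\Sigma)$ and $\Lambda_r=\Lambda_r(\Sigma)$. Note that $\operatorname{tr}\Sigma\le1$.

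## 2 Related Work

The closest results are (1) and the companion paper [YLP15b] on matrix completion, which assumes $s_k(M)/s_{k+1}(M)\to\infty$ and a negligible tail. We borrow from these papers the splitting of a sample into independent samples, and the way both factors are accumulated in Line 6 of Algorithm 1.

When the whole sample can be stored, Achlioptas and McSherry [AM07] bound $\|M-\hat M\|_F-\|M-M^{(k)}\|_F$ in the worst case by $O((k/(\delta m))^{1/4}\sqrt{mn})$, for $m\le n$ and $k\le\delta m$. For $\delta m\le n^{2/5}$, (2) gives $O((k\log(m)/(\delta m))^{1/2}\sqrt{mn})$. Koltchinskii, Lounici and Tsybakov [KLT11] prove an oracle inequality with leading constant one and a remainder comparable to ours. Their estimator stores the sample and is not constrained to have rank $k$. Other offline results for matrices of high rank appear in [DWS17, XY21, BMR26].

Sketching methods [CW09, BWZ16] handle every matrix and every order. However, they read all entries, and relative error $\epsilon$ multiplies their memory by $1/\epsilon$. This factor is necessary in arbitrary order [Woo14]. The memory of LTF does not depend on its accuracy.

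Streaming PCA algorithms estimate one factor only. Some require a large spectral ratio [PX24, KW24], while others are gap-free [AL17, GKTY26]. Buzaglo, Garber, Hazan and Shamir [BGHS26] show that Oja's rule [Oja82] with a random step size has average regret $\tilde O(\sqrt{k/n})$ for gains of trace at most one. Sampled columns produce gains of trace about $1/\delta$, so a direct application is vacuous for square matrices in the range of (1).

A central idea of our Lemma 3 is due to [BGHS26]: randomize the step size, and control the growth of a volume potential by extending it to complex steps. Our contributions are a weighted potential that discounts the sampling noise, the resulting fast rate, and a stopping rule that makes both factors available in one pass. Changing the basis of stored coefficients, as in Line 3, is standard in incremental SVD [Bra02].

## 3 The Learn–Test–Freeze Algorithm

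Let $p=\delta/3$ and
$$\varepsilon=\frac1{pm}+\frac L{pn}+\frac1k\Big(\frac{kL}{\sqrt n}\Big)^{4/5}.$$
Our goal is $\mathbb E\,\mathcal E(\hat M)\lesssim k\varepsilon$. If $k\varepsilon>2^{-10}$, the output $\hat M=0$ achieves this, so we assume $k\varepsilon\le2^{-10}$. Let $N_0=\lceil n\sqrt{k\varepsilon}\rceil$ and $N_j=2^jN_0$, and let $J$ be the largest index with $N_J\le n/16$. Then
$$L^2/\varepsilon^2\le N_0\le2n\sqrt{k\varepsilon}\le n/16,\qquad J+1\le L,\qquad 3k\le m.\tag{3}$$

Let $x_t$ be the $t$-th arriving column divided by $\sqrt m$. For each revealed entry, we draw $\omega\in\{0,1\}^3$, giving each $\omega\ne0$ probability $p^{|\omega|}(1-p)^{3-|\omega|}/\delta$. Unrevealed entries get $\omega=0$. This produces three independent masks of rate $p$, and we call $a_t,b_t,c_t$ the three masked copies of $x_t/p$.

Given the order, all these vectors are independent. Each has mean $x_t$, a diagonal covariance at most $I/(pm)\preceq\varepsilon I$, and expected squared norm at most $1/p$.

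---

**Algorithm 1** Learn–Test–Freeze (LTF)

**For** $j=0,\dots,J$, perform Lines 1–4 (round $j$):

1. $Q_j\leftarrow\mathrm{LEARN}(2k,N_j)$.
2. $S_j\leftarrow$ the average of $(Q_j^\top b_t)(Q_j^\top a_t)^\top$ over the next $N_j$ columns.
3. If $j\ge1$, replace every stored $w_t$ by $Q_j^\top Q_{j-1}w_t$, and discard $Q_{j-1}$.
4. If $\sum_{i=k+1}^{2k}s_i(S_j)\ge32k\varepsilon n/N_j$ or $j=J$, set $j^*\leftarrow j$ and leave the loop.

**After the loop:**

5. $Q\leftarrow\mathrm{LEARN}(k,N_{j^*})$. Let $\tau$ be the number of columns read so far.
6. For $t>\tau$, store $y_t=Q^\top a_t$ and accumulate $K=\sum_{t>\tau}b_ty_t^\top$.

**Recording, alongside Lines 1–5:**

- For $t\le5N_0$, store a thinned copy $\tilde c_t$ of $c_t$. If $c_t$ has $d>q=\lceil\sqrt{k/\varepsilon}\rceil$ nonzero entries, keep $q$ of them uniformly at random and multiply them by $d/q$. Otherwise $\tilde c_t=c_t$.
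- For $5N_0<t\le\tau$, store $w_t=Q_j^\top c_t$, where $j$ is the last completed round.

**Output:** the matrix $\hat M$, in factored form, whose columns are $\sqrt m\,\hat x_t$, where $P_K$ is the projector onto the range of $K$ and
$$\hat x_t=\begin{cases}P_K\tilde c_t&t\le5N_0,\\ P_KQ_{j^*}w_t&5N_0<t\le\tau,\\ K\big(\sum_{s>\tau}y_sy_s^\top\big)^+y_t&t>\tau.\end{cases}$$

---

**Algorithm 2** $\mathrm{LEARN}(r,N)$, which reads $2N$ columns

1. Let $\eta=L/(\varepsilon N)$. Draw independently a standard Gaussian $F\in\mathbb R^{m\times r}$, a uniform $\zeta\in[\eta/3,\eta/2]$, and a uniform $T\in\{0,\dots,N-1\}$.
2. For the next $T$ columns, $F\leftarrow F+\zeta b_t(a_t^\top F)$. Then skip $N-T$ columns.
3. $F'\leftarrow$ the average of $b_t(a_t^\top F)$ over the next $N$ columns.

**Output:** an $m\times r$ matrix with orthonormal columns whose range contains that of $F'$.

---

Every $\hat x_t$ lies in the range of $K$, so $\hat M$ has rank at most $k$. Also $\tau\le8N_{j^*}\le n/2$. The analysis has three steps: learning a subspace, deciding when to freeze it, and reconstructing the columns.

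The *history* at time $t$ consists of the first $t$ column indices, the vectors $a_s,b_s$ for $s\le t$, and the coins drawn so far by LEARN. Let
$$\Sigma_t=\frac1{n-t}\sum_{s>t}x_sx_s^\top,\qquad E_t=\Sigma_t-\Sigma,\qquad\Delta=1+n\max_{t\le n/2}\|E_t\|_F^2.$$
We often use the following standard fact.

**(V)** An average of $N$ terms drawn without replacement, each with its own independent noise, has variance at most $1/N$ times the second moment of one term.

The sequence $\Sigma_t$ is a martingale, so (V) and Doob's inequality give $\mathbb E\Delta\le9$. For $s\le t\le n/2$, the definitions and (3) give
$$\Sigma_t\preceq2\Sigma_s,\qquad\|E_t\|_F\le\varepsilon\Delta/L.\tag{4}$$
All proofs are in the appendix.

### 3.1 Step 1: Learning a subspace from a batch of columns

Fix a call $\mathrm{LEARN}(r,N)$ with $r\le2k$ and $N_0\le N\le n/16$ that ends at a time $t_2\le n/2$. Let $\mathbb E_0$ denote expectation given the history before the call, and let $\bar\Delta=\mathbb E_0\Delta$. Define $\mu=\varepsilon n/N$ and $\beta=\varepsilon N/n$. Then
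$$\beta\le\varepsilon\le\mu,\qquad\beta\mu=\varepsilon^2,\qquad\max\{\eta,\ \eta\beta/p,\ L^2/(n\beta)\}\le\varepsilon.\tag{5}$$

The iterate $F$ may consist mostly of sampling noise. That noise is nearly orthogonal to the columns of $M$, so we measure $F$ in a norm that discounts it. For a real matrix $A\succeq0$ and $F\in\mathbb C^{m\times r}$ of rank $r$, let $H=A+\beta I$ and let $P$ be the projector onto the range of $H^{1/2}F$. Define
$$\ell_A(F)=\sum_{i\le r}\max\{\lambda_i(A),16\mu\}-\operatorname{tr}(PA)\ \ge0.$$
This loss depends only on the range of $F$.

**Lemma 1** *Normalize $F$ so that $F^*HF=I$. Let $\ell=\ell_A(F)$ and $\rho=r+\ell/\varepsilon$.*

*(i) $\varepsilon\|F\|_F^2\le\rho/8$.*

*(ii) $HFF^*=P+\Xi$, where $\beta\|\Xi\|_F^2\le\|\Xi H^{1/2}\|_F^2\le2\ell$.*

*(iii) If $F$ is real, there is a projector $\Pi$ such that the columns of $R=H^{-1}\Pi$ lie in the range of $F$, and*
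$$\operatorname{tr}(\Pi A)\ge\Lambda_r(A)-2\ell,\qquad\operatorname{tr}(R^\top(A+\varepsilon I)R)\le\rho/\mu.$$

*(iv) If $F$ is real and $0\preceq A+E\preceq2A$, then $\ell_{A+E}(F)\le4\ell+2r\|E\|_F+2\|E\|_F^2/\beta$.*

Next we track the potential $\Phi(F)=\frac12\log\det(F^*(\Sigma+\beta I)F)$. In the analysis, the step size ranges over the complex domain
$$\mathcal D=\{\zeta(z):\operatorname{Re}z>0\},\qquad\zeta(z)=\frac\eta{1+z^\gamma},\qquad\gamma=\frac L{L+1}.$$

**Lemma 2** *Suppose $\lambda_r\ge16\mu$. Let $\zeta\in\mathcal D$, and let $F$ have rank $r$ and be determined by the history at time $t\le n/2$. Given that history, the expectation of $\Phi(F+\zeta b_{t+1}a_{t+1}^\top F)-\Phi(F)$ is at most*
$$\operatorname{Re}(\zeta)\,\big(\Lambda_r-\tfrac12\ell_\Sigma(F)+14r\varepsilon\Delta\big).$$

A large loss therefore slows the growth of $\Phi$. For tiny steps started from the top eigenvectors, the growth is nearly maximal. Subharmonicity transfers this property to the steps actually used, and so the loss must be small on average.

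**Lemma 3** *If $\lambda_r\ge16\mu$, the matrix $F$ obtained in Line 2 of LEARN satisfies $\mathbb E_0\ell_\Sigma(F)\lesssim r\varepsilon\bar\Delta$.*

Line 3 of LEARN removes most of the noise from $F$. Let $h(r,N)=\sum_{i\le r}\lambda_i\mathbf 1\{\lambda_i<16\varepsilon n/N\}$ be the total of the eigenvalues that are too small to be learned from this batch.

**Theorem 4** *Let $Q$ be the output of $\mathrm{LEARN}(r,N)$.*

*(a) $\mathbb E_0[\Lambda_r-\operatorname{tr}(Q^\top\Sigma Q)]\le h(r,N)+O\big(r\bar\Delta(\varepsilon+\frac1{pN})\big)$.*

*(b) There is a matrix $G=QQ^\top G$, determined by the history at time $t_2$, such that*
$$\mathbb E_0\big[\|\Sigma_{t_2}^{1/2}(I-G)\|_F^2+\varepsilon\|G\|_F^2-\operatorname{tr}\Sigma_{t_2}+\Lambda_r\big]\le h(r,N)+O(r\varepsilon\bar\Delta).$$

The term $1/(pN)$ is absent from (b). Thus the coordinates $Q^\top a_t$ are almost optimal summaries of later columns, even when $Q$ is only a rough estimate of the left singular vectors.

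### 3.2 Step 2: Deciding when to freeze

When $\lambda_k$ and $\lambda_{k+1}$ are close, successive rounds may select unrelated subspaces, and the stored coefficients lose their value. The subspace must be frozen before this loss becomes large, but after the top $k$ directions have become learnable. Line 4 achieves both. Let $g_j=\Lambda_{2k}-\operatorname{tr}(Q_j^\top\Sigma Q_j)\ge0$ and $\sigma=\Lambda_{2k}-\Lambda_k$.

**Lemma 5** *We have $\mathbb E\,h(k,N_{j^*})\lesssim k\varepsilon$ and $\mathbb E\big[\mathbf 1\{j^*\ge1\}\sum_{j\le j^*}N_j(g_j+\sigma)\big]\lesssim k\varepsilon n$.*

### 3.3 Step 3: Reconstructing the matrix

We treat the columns before and after time $\tau$ separately. Define
$$e_{\rm early}=\frac1n\sum_{t\le\tau}\|P_Kx_t-\hat x_t\|^2,\qquad e_{\rm late}=\Lambda_k+\frac1{n-\tau}\sum_{t>\tau}\big(\|x_t-\hat x_t\|^2-\|x_t\|^2\big).$$

**Lemma 6** *We have $\mathbb E\,e_{\rm early}\lesssim k\varepsilon$ and $\mathbb E\,e_{\rm late}\lesssim k\varepsilon$.*

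These two bounds yield the main result.

**Theorem 7** *Let $m\ge3$, $1\le k\le m\wedge n$ and $0<\delta\le1$. For every $M\in[-1,1]^{m\times n}$, the output of LTF has rank at most $k$ and satisfies*
$$\mathbb E\,\mathcal E(\hat M)\lesssim\frac k{\delta m}+\frac{k\log m}{\delta n}+\Big(\frac{k\log m}{\sqrt n}\Big)^{4/5}.$$

**Corollary 8** *The output of LTF satisfies*
$$\mathbb E\frac{\|M^{(k)}-\hat M\|_F^2}{mn}\lesssim k\frac{s_{k+1}^2(M)}{mn}+k\varepsilon.$$
*If $s_k(M)>s_{k+1}(M)$, the left-hand side is also $O\big(k\varepsilon/(1-s_{k+1}(M)/s_k(M))\big)$.*

### 3.4 Required Memory and Running Time

**Required memory.** At any time, LTF holds a constant number of $m\times2k$ matrices and at most $2k$ coefficients per column. The thinned columns contain at most $5N_0q\le20kn$ entries.

**Running time.** A column with $d$ revealed entries costs $O(kd+k^2)$ operations. Round $j$ spends a further $O(k^2(m+N_j))$ on orthonormalization and the change of basis. Forming the two output factors costs $O(k^2(m+n))$. The expected total is $O(\delta kmn+k^2n+k^2mL)$. The first term dominates, because $k\varepsilon\le1$ implies $k\le\delta m$ and $kL\le\delta n$. This proves:

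**Theorem 9** *LTF makes one pass, uses $O(k(m+n))$ memory, and runs in $O(\delta kmn)$ expected time.*

### 3.5 Lower Bounds

Part (a) of the next theorem is a standard argument, included for comparison. Part (b) is specific to the streaming model.

**Theorem 10** *Let $1\le k\le m\wedge n$.*

*(a) If $\delta\le1/2$, then for every estimator there is $M\in\{0,1\}^{m\times n}$ with $\mathbb E\,\mathcal E(\hat M)\ge\frac1{32}\min\{1,\frac k{\delta(m\wedge n)}\}$.*

*(b) There is an absolute constant $c>0$ with the following property. Let $\delta=1$ and $kn\le S\le cn(m\wedge n)$. Consider a one-pass algorithm that keeps $S$ bits between columns and returns a matrix of rank at most $k$ at the end of the stream. Then $\mathbb E\,\mathcal E(\hat M)\ge ck/\sqrt S$ for some $M\in\{-1,0,1\}^{m\times n}$.*

Take $S\asymp kn\log n$ and $k\log n\ll m\le n$. Then (b) gives an error of at least order $\sqrt{k/(n\log n)}$, however many entries are observed.

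## 4 Conclusion

One pass in random order, with memory proportional to the output, suffices to approximate any bounded matrix almost as well as its truncated SVD does. For sparse sampling, the excess error is within a logarithmic factor of what unlimited memory allows. For dense sampling and square matrices of growing size with $k$ fixed, our upper and lower bounds are $n^{-2/5}$ and $n^{-1/2}$ up to logarithms. We leave the exact exponent open.

## A Proofs

### A.1 Proof of Lemma 1

Work in an eigenbasis of $A$. Put $\alpha_i=\lambda_i(A)$ and $\lambda=\max\{\alpha_r,16\mu\}$. Since $\operatorname{tr}P=r$,
$$\ell=\sum_i(\alpha_i-\lambda)_+(1-P_{ii})+\sum_i(\lambda-\alpha_i)_+P_{ii}.\tag{6}$$

(i) We have $\|F\|_F^2=\sum_iP_{ii}/(\alpha_i+\beta)$. The indices with $\alpha_i\ge\lambda/2$ contribute at most $r/(8\mu)$. By (6), the other indices satisfy $\sum P_{ii}\le\ell/(8\mu)$, so they contribute at most $\ell/(8\mu\beta)$. Now apply (5).

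(ii) Since $HFF^*=H^{1/2}PH^{-1/2}$, we have $\Xi H^{1/2}=H^{1/2}P-PH^{1/2}$. We use
$$(\sqrt{\alpha_i+\beta}-\sqrt{\alpha_j+\beta})^2\le|\alpha_i-\lambda|+|\alpha_j-\lambda|,\qquad\sum_{j\ne i}|P_{ij}|^2=P_{ii}(1-P_{ii}).$$
Together with (6), these give $\|\Xi H^{1/2}\|_F^2\le2\sum_i|\alpha_i-\lambda|P_{ii}(1-P_{ii})\le2\ell$. The other inequality follows from $H\succeq\beta I$.

(iii) Rotate the columns of $F$ so that $F^\top H^2F=\operatorname{diag}(\theta_i+\beta)$ with $\theta_1\ge\dots\ge\theta_r$. The $\theta_i$ are the eigenvalues of $A$ compressed to the range of $P$. Hence $\theta_i\le\alpha_i$, and $\ell=\sum_{i\le r}(\max\{\alpha_i,16\mu\}-\theta_i)$ is a sum of nonnegative terms.

Let $F_1$ consist of the columns with $\theta_i\ge8\mu$. Each discarded $\theta_i$ is at most its own term in $\ell$, so the retained $\theta_i$ sum to at least $\Lambda_r(A)-2\ell$.

Set $\Theta=F_1^\top H^2F_1$ and $\Pi=HF_1\Theta^{-1}F_1^\top H$, with $\Pi=0$ if no column is retained. The columns of $H^{1/2}F_1$ are orthonormal, so
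$$\operatorname{tr}(\Pi H)=\|\Pi H^{1/2}\|_F^2\ge\|\Pi HF_1\|_F^2=\operatorname{tr}\Theta.$$
Subtracting $\beta\operatorname{rank}\Pi$ gives the first bound. The second follows from (i) and $RR^\top=F_1\Theta^{-1}F_1^\top\preceq FF^\top/(8\mu)$.

(iv) Let $H'=H+E$, and let $P'$ be the projector onto the range of $H'^{1/2}F$. Put $Y=I-HFF^\top=I-P-\Xi$. Then $YH'^{1/2}(I-P')=H'^{1/2}(I-P')$ and $YH^{1/2}=H^{1/2}(I-P)$. Therefore
$$\operatorname{tr}((I-P')H')\le\operatorname{tr}(YH'Y^\top)\le\operatorname{tr}((I-P)H')+2\|\Xi\|_F\|E\|_F+\operatorname{tr}(\Xi E\Xi^\top).$$
By (ii), the middle term is at most $\ell+2\|E\|_F^2/\beta$. The last term is at most $2\ell$, because $E\preceq H$. It follows that
$$\operatorname{tr}(P'(A+E))\ge\operatorname{tr}(PA)-r\|E\|-3\ell-2\|E\|_F^2/\beta.$$
By Weyl's inequality, the sum in the definition of the loss changes by at most $r\|E\|$. ∎

### A.2 Proof of Lemma 2

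For $\zeta\in\mathcal D$ we have $\operatorname{Re}(1/\zeta)\ge1/\eta$ and $|\arg\zeta|\le\gamma\pi/2$. Hence
$$|\zeta|^2\le\eta\operatorname{Re}\zeta,\qquad|\zeta|\le(L+1)\operatorname{Re}\zeta\le2L\operatorname{Re}\zeta.$$
Let $H=\Sigma+\beta I$. The increment of $\Phi$ depends only on the range of $F$, so we may assume $F^*HF=I$. We drop the index $t+1$. By $\log\det Z\le\operatorname{tr}(Z-I)$, the increment is at most
$$\operatorname{Re}\big(\zeta\operatorname{tr}(F^*Hba^\top F)\big)+\tfrac12|\zeta|^2(b^\top Hb)\|F^*a\|^2.\tag{7}$$

*First term.* The conditional mean of $ba^\top$ is $\Sigma_t$. By Lemma 1(ii),
$$\operatorname{tr}(F^*H\Sigma_tF)=\Lambda_r-\ell+\operatorname{tr}(E_tP)+\operatorname{tr}(E_t\Xi^*).$$
The number $\operatorname{tr}(E_tP)$ is real, and it is at most $r\varepsilon\Delta$ by (4). By (5),
$$|\zeta\operatorname{tr}(E_t\Xi^*)|\le\operatorname{Re}(\zeta)\,2L\|E_t\|_F\sqrt{2\ell/\beta}\le\operatorname{Re}(\zeta)\,(\ell/4+8\varepsilon\Delta).$$

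*Second term.* Given the next column, $a$ and $b$ are independent, and the mean of $b^\top Hb$ is at most
$$\|H\|+\frac{\operatorname{tr}H}{pm}\le2+\frac{2\beta}p\le\frac{4\varepsilon}\eta.$$
By (4) and Lemma 1(i), the conditional mean of $\|F^*a\|^2$ is at most $2r+\rho/8$. The second term of (7) thus has conditional mean at most $\operatorname{Re}(\zeta)(5r\varepsilon+\ell/4)$. Adding the bounds proves the lemma. ∎

### A.3 Proof of Lemma 3

We use the Riesz–Herglotz representation [AG01].

**Proposition 11** *Let $v\not\equiv\infty$ be nonnegative and superharmonic on $\{\operatorname{Re}z>0\}$. There are $c\ge0$ and positive measures $\nu_1$ on $\mathbb R$ and $\nu_2$ on the half-plane such that*
$$v(z)=c\operatorname{Re}z+\int\operatorname{Re}\frac1{z-iy}\,d\nu_1(y)+\int\log\Big|\frac{z+\bar w}{z-w}\Big|\,d\nu_2(w).$$

The following consequence plays the role of Lemma 8 in [BGHS26].

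**Lemma 12** *For such $v$ and every real $z_0\ge1$, we have $\int_1^4v(z)\,dz\lesssim z_0v(z_0)$.*

**Proof:** It suffices to check each kernel. The linear kernel is immediate. The Poisson kernel is at most $4/(1+y^2)$ on $[1,4]$, and at least $1/(z_0(1+y^2))$ at $z_0$.

For real $z>0$, the last kernel equals $\frac12\log(1+4z\operatorname{Re}w/|z-w|^2)$. It therefore lies between $2z\operatorname{Re}w/|z+\bar w|^2$ and $2z\operatorname{Re}w/|z-w|^2$. In particular, its value at $z_0$ is at least $2\operatorname{Re}w/(z_0(1+|w|)^2)$.

It remains to see that its integral over $[1,4]$ is $O(\operatorname{Re}w/(1+|w|)^2)$. If $w$ is at distance at least $1/2$ from $[1,4]$, this follows from $|z-w|\gtrsim1+|w|$. Otherwise $\operatorname{Re}w\ge1/2$ and $|w|\le5$, and the integral is $O(1)$ because the singularity is logarithmic. ∎

Let $\Psi_i(\zeta)$ be the product of the first $i$ factors $I+\zeta b_ta_t^\top$ of the call, with later factors on the left, and let $\Psi=\Psi_N$. The order and the masks take finitely many values, so all factors are invertible for $\zeta$ outside a finite set.

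Put $\Lambda^+=\Lambda_r+14r\varepsilon\bar\Delta$. For a fixed $\zeta\in\mathcal D$ outside that set and a fixed $F$ of rank $r$, summing Lemma 2 gives
$$\mathbb E_0\Phi(\Psi F)-\Phi(F)\le\operatorname{Re}(\zeta)\Big(N\Lambda^+-\frac12\sum_{i<N}\mathbb E_0\ell_\Sigma(\Psi_iF)\Big).\tag{8}$$

Let $U$ hold $r$ orthonormal top eigenvectors of $\Sigma$. Define
$$\psi(\zeta)=\mathbb E_0\Phi(\Psi(\zeta)U)-\Phi(U),\qquad v(z)=N\Lambda^+\operatorname{Re}\zeta(z)-\psi(\zeta(z)).$$
By Cauchy–Binet, $\Phi(\Psi(\zeta)U)$ is the logarithm of the norm of a vector of polynomials in $\zeta$, so it is subharmonic. Thus $v$ is superharmonic. It is nonnegative by (8), and by continuity at the exceptional points.

*A tiny step.* Take $z_0=m^{7/\gamma}$ and $\zeta_0=\zeta(z_0)\le\eta m^{-7}$. Then $z_0\zeta_0\le e^7\eta$. Since $\varepsilon,p\ge1/m$, we have $N\zeta_0\le\varepsilon p^4$. Hence $u=N\zeta_0/p^2$ satisfies $u\le1/4$ and $u^2\le\varepsilon N\zeta_0$. As $\|b_ta_t^\top\|\le p^{-2}$, expanding the product gives
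$$\|\Psi(\zeta_0)-I\|\le2u,\qquad\Big\|\Psi(\zeta_0)-I-\zeta_0\sum_tb_ta_t^\top\Big\|\le u^2.$$
With $H=\Sigma+\beta I$, we have $H\succeq UU^\top HUU^\top$. Applying $\log|1+w|\ge\operatorname{Re}w-|w|^2$, valid for $|w|\le1/2$, to the eigenvalues of $U^\top\Psi U-I$, we get
$$\Phi(\Psi U)-\Phi(U)\ge\log|\det(U^\top\Psi U)|\ge\zeta_0\sum_t\operatorname{tr}(U^\top b_ta_t^\top U)-5ru^2.$$
By (4), $\psi(\zeta_0)\ge N\zeta_0(\Lambda_r-6r\varepsilon\bar\Delta)$. Therefore $z_0v(z_0)\lesssim N\eta r\varepsilon\bar\Delta$.

*The random step.* A uniform $\zeta\in[\eta/3,\eta/2]$ equals $\zeta(z)$ for a random $z\in[1,4]$, whose density is at most $6\gamma z^{\gamma-1}/(1+z^\gamma)^2\le3/2$. Lemma 12 gives
$$\mathbb E_z\,v(z)\lesssim N\eta r\varepsilon\bar\Delta.\tag{9}$$

*The random start.* Let $\Omega$ be the Gaussian initial matrix, and let $\zeta$ be real. Let $V$ hold the top $r$ right singular vectors of $H^{1/2}\Psi$. Then
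$$\Phi(\Psi\Omega)\ge\sum_{i\le r}\log s_i(H^{1/2}\Psi)+\log|\det(V^\top\Omega)|\ge\Phi(\Psi U)+\log|\det(V^\top\Omega)|.$$
The absolute determinant is distributed as a product of $r$ chi variables, each with expected logarithm at least $-1$. Also $\Phi(U)\ge-rL/2$, since $\lambda_r\ge1/m$. The inequalities of Hadamard and Jensen give $\mathbb E\Phi(\Omega)\le\frac r2\log(2m)$.

Consequently, for fixed $\zeta$, the mean of $\Phi(\Psi\Omega)-\Phi(\Omega)$ is at least $\psi(\zeta)-3rL$. Comparing with (8),
$$\frac1N\sum_{i<N}\mathbb E_0\ell_\Sigma(\Psi_i\Omega)\le\frac{6(v(z)+3rL)}{N\eta}.$$
Average over $\zeta$, and use (9) and $N\eta=L/\varepsilon$. ∎

### A.4 Proof of Theorem 4

Let $r'$ be the number of indices $i\le r$ with $\lambda_i\ge16\mu$, so that $\Lambda_r=\Lambda_{r'}+h(r,N)$. If $r'=0$, both claims hold with $G=0$. Otherwise, the first $r'$ columns of $F'$ are exactly those of a call of width $r'$, and enlarging the range of $Q$ preserves both claims. We may thus assume $r'=r$.

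Let $t_1=t_2-N$, $A=\Sigma_{t_1}$ and $H=A+\beta I$. Normalize the matrix $F$ from Line 2 so that $F^\top HF=I$, and set $\ell=\ell_A(F)$ and $\rho=r+\ell/\varepsilon$. Lemma 3, Lemma 1(iv), (4) and (5) give
$$\mathbb E_0\rho\lesssim r\bar\Delta.\tag{10}$$

Let $\hat A=\frac1N\sum_{t_1<t\le t_2}b_ta_t^\top$, so that the range of $Q$ contains that of $\hat AF$. Write $\mathbb E_1$ for expectation given the history at time $t_1$. Then $\mathbb E_1\hat A=A$. For any matrix $Z$ determined at time $t_1$, (V) yields
$$\mathbb E_1\|W^{1/2}(\hat A-H)Z\|_F^2\le\frac{\kappa_W}N\operatorname{tr}(Z^\top(A+\varepsilon I)Z)+\beta^2\|W^{1/2}Z\|_F^2.\tag{11}$$
Here $\kappa_W$ bounds $\mathbb E[b_t^\top Wb_t\mid x_t]$, and we can take $\kappa_I=1/p$ and $\kappa_A=2$.

(a) We have the orthogonal decomposition
$$(I-\hat AFF^\top)H^{1/2}=H^{1/2}(I-P)-(\hat A-H)F(H^{1/2}F)^\top.$$
The squared Frobenius norm of the left side is at least $\operatorname{tr}((I-QQ^\top)H)$. Since $P$ and $Q$ both have rank $r$, it follows that
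$$\operatorname{tr}(Q^\top AQ)\ge\Lambda_r(A)-\ell-\|(\hat A-H)F\|_F^2.$$
By (11) and Lemma 1(i), the last norm has $\mathbb E_1$-mean at most $2\rho/(pN)+\varepsilon\rho$. Replacing $A$ by $\Sigma$ in the trace and in $\Lambda_r(A)$ costs at most $2r\varepsilon\Delta$. Now apply (10).

(b) Take $\Pi$ and $R$ from Lemma 1(iii). Let $G=\hat AR=\Pi+D$, where $D=(\hat A-H)R=D\Pi$. Since $N\mu=\varepsilon n\ge\max\{1/\varepsilon,1/p\}$, (11) gives
$$\mathbb E_1\|A^{1/2}D\|_F^2\le\frac{2\rho}{N\mu}+\frac{\beta^2\rho}\mu\le3\varepsilon\rho,\qquad\mathbb E_1\|D\|_F^2\le\frac\rho{pN\mu}+\frac{\beta^2\rho}{\varepsilon\mu}\le2\rho.$$
In particular, $\mathbb E_1\|G\|_F^2\le6\rho$. Because $D=D\Pi$,
$$\|\Sigma_{t_2}^{1/2}(I-G)\|_F^2=\operatorname{tr}\Sigma_{t_2}-\operatorname{tr}(\Pi\Sigma_{t_2})+\|\Sigma_{t_2}^{1/2}D\|_F^2.$$
Finally, $\Sigma_{t_2}\preceq2A$ and $\mathbb E_1\operatorname{tr}(\Pi\Sigma_{t_2})=\operatorname{tr}(\Pi A)\ge\Lambda_r-r\varepsilon\Delta-2\ell$. The claim follows from (10). ∎

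### A.5 Proof of Lemma 5

For the analysis, define $Q_j$ and $S_j$ for all $j\le J$ by letting the rounds continue after $j^*$. They all end before time $n/2$. Put $\mu_j=\varepsilon n/N_j$ and $\xi=\sum_{j\le J}\|S_j-Q_j^\top\Sigma Q_j\|_F$.

Given the history at the time $t$ when Line 2 begins, $S_j$ has mean $Q_j^\top\Sigma_tQ_j$. Each of its terms has second moment at most $(1+2k\varepsilon)^2\le4$. By (V) and (3),
$$\mathbb E\xi\le\sum_{j\le J}\big(2N_j^{-1/2}+3n^{-1/2}\big)\lesssim N_0^{-1/2}\le\varepsilon.$$
Let $\hat\sigma_j=\sum_{i=k+1}^{2k}s_i(S_j)$. The $i$-th eigenvalue of $Q_j^\top\Sigma Q_j$ is at most $\lambda_i$, and these deficits sum to $g_j$. By Weyl's inequality,
$$\sigma-g_j-k\xi\le\hat\sigma_j\le k\lambda_k+k\xi.\tag{12}$$

*First claim.* If $j^*=J$, then $h(k,N_J)\le16k\mu_J\le512k\varepsilon$. Otherwise the test succeeded, and (12) gives $\lambda_k\ge32\mu_{j^*}-\xi$. Then either $\lambda_k\ge16\mu_{j^*}$ and $h(k,N_{j^*})=0$, or $h(k,N_{j^*})\le16k\mu_{j^*}\le k\xi$.

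*Second claim.* If $j^*\ge1$, the test failed in round $j^*-1$. By (12),
$$\sum_{j\le j^*}N_j\sigma\le4N_{j^*-1}\sigma\le4\Big(32k\varepsilon n+kn\xi+\sum_{j\le J}N_jg_j\Big).$$
It remains to bound $\mathbb E\sum_jN_jg_j$. Summing a geometric series,
$$\sum_jN_jh(2k,N_j)=\sum_{i\le2k}\lambda_i\sum_{j:\,N_j\lambda_i<16\varepsilon n}N_j\le64k\varepsilon n.$$
Theorem 4(a) now gives $\mathbb E\sum_jN_jg_j\lesssim k\varepsilon n+k(J+1)/p\lesssim k\varepsilon n$. ∎

### A.6 Proof of Lemma 6

*Late columns.* Let $X$ and $B$ have columns $x_t$ and $b_t$, and let $Y$ have rows $y_t^\top$, for $t>\tau$. The corresponding block of estimates is $BP_Y$, where $P_Y$ is the projector onto the range of $Y$. We have
$$\|X-BP_Y\|_F^2=\|X(I-P_Y)\|_F^2+\|(B-X)P_Y\|_F^2.$$
Given the history at time $\tau$, the order and $Y$, the entries of $B-X$ are independent and centered, with variance at most $1/(pm)$. The second term therefore has mean at most $k/p\le k\varepsilon n$.

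Take $G$ from Theorem 4(b) for the call in Line 5. Since $G^\top a_t=G^\top Qy_t$, the first term is at most $\sum_{t>\tau}\|x_t-G^\top a_t\|^2$. Given the history at time $\tau$, this sum has mean at most
$$(n-\tau)\big(\|\Sigma_\tau^{1/2}(I-G)\|_F^2+\varepsilon\|G\|_F^2\big).$$
Both $j^*$ and $\tau$ are known before that call begins. Theorem 4(b) and Lemma 5 thus give $\mathbb E\,e_{\rm late}\le\mathbb E\,h(k,N_{j^*})+O(k\varepsilon)\lesssim k\varepsilon$.

*Thinned columns.* Given the order, the vectors $c_t$ and $\tilde c_t$ are independent of $j^*$, of the $Q_j$ and of $K$. Let $d$ be the number of nonzero entries of $c_t$. Thinning is unbiased, and by (V) it adds at most $\frac dq\sum_ic_{ti}^2(P_K)_{ii}$ to the mean squared error.

Since $\mathbb E[d\,c_{ti}^2]\le(1+pm)/(pm)\le2$, each thinned column has mean squared error at most $k\varepsilon+2k/q$. By (3), their total is at most $5N_0(k\varepsilon+2\sqrt{k\varepsilon})\lesssim k\varepsilon n$.

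*Other early columns.* These exist only if $j^*\ge1$. Let $P_i=Q_iQ_i^\top$, and let $I_j$ be the set of times recorded with $Q_j$. For $t\in I_j$, we have $\hat x_t=P_KP_{j^*}\cdots P_jc_t$. The noise in $c_t$ contributes at most $k\varepsilon$ per column. By telescoping, the bias is $W_jx_t$, where
$$W_j=P_K(I-P_{j^*}\cdots P_j)=\sum_{i=j}^{j^*}Z_i,\qquad Z_i=P_KP_{j^*}\cdots P_{i+1}(I-P_i).$$
Each $Z_i$ is a contraction of rank at most $k$ that vanishes on the range of $Q_i$. Hence
$$\|Z_i\Sigma^{1/2}\|_F^2\le\Lambda_{3k}-\operatorname{tr}(P_i\Sigma)\le g_i+\sigma.$$

The last element $T$ of $I_j$ satisfies $T\le\min\{12N_j,n/2\}$, and $\sum_{t\le T}x_tx_t^\top=T\Sigma-(n-T)E_T$. Using $\|W_j\|_F^2\le4k$ and (4), we obtain
$$\sum_{t\in I_j}\|W_jx_t\|^2\le12\Big(\sum_{i=j}^{j^*}2^{(j-i)/2}\sqrt{N_i(g_i+\sigma)}\Big)^2+\frac{4k\varepsilon n\Delta}L.$$
Sum over the at most $L$ values of $j$. By Young's convolution inequality, the total is $O(\sum_{i\le j^*}N_i(g_i+\sigma)+k\varepsilon n\Delta)$. Lemma 5 completes the proof. ∎

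### A.7 Proof of Theorem 7

Every $\hat x_t$ lies in the range of $P_K$. By Pythagoras' theorem,
$$\mathcal E(\hat M)=\frac{n-\tau}n\,e_{\rm late}+e_{\rm early}+\frac1n\sum_{t\le\tau}\big(\Lambda_k-\|P_Kx_t\|^2\big).$$
For the same reason, $\Lambda_k-\operatorname{tr}(P_K\Sigma_\tau)\le e_{\rm late}$. Since $\sum_{t\le\tau}x_tx_t^\top=\tau\Sigma_\tau-nE_\tau$, the last term in the display is at most $\frac\tau ne_{\rm late}+k\|E_\tau\|$. Therefore
$$\mathcal E(\hat M)\le e_{\rm late}+e_{\rm early}+k\varepsilon\Delta,$$
and Lemma 6 gives $\mathbb E\,\mathcal E(\hat M)\lesssim k\varepsilon$. ∎

### A.8 Proof of Corollary 8

Write $s_i=s_i(M)$, $R=M-M^{(k)}$ and $D=\hat M-M^{(k)}$. Then $mn\,\mathcal E(\hat M)=\|D\|_F^2-2\langle R,D\rangle$.

Projecting $D$ onto the column space of $R$ leaves a matrix of rank at most $k$. Hence $\langle R,D\rangle\le\sqrt k\,s_{k+1}\|D\|_F$, which gives $\|D\|_F^2\le2mn\,\mathcal E(\hat M)+4ks_{k+1}^2$. This proves the first claim, and also the second when $s_{k+1}=0$.

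If $s_{k+1}>0$, then $M^{(k)}$ is an optimal rank $k$ approximation of $M^{(k)}+(s_k/s_{k+1})R$. Comparing it with $\hat M$ gives $2\langle R,D\rangle\le(s_{k+1}/s_k)\|D\|_F^2$, which proves the second claim. ∎

### A.9 Proof of Theorem 10

(a) Form $k$ groups of $g=\lfloor\min\{1/\delta,m/k\}\rfloor$ rows, and set the other rows to zero. Fill each pair (group, column) with a single independent fair bit. The resulting matrix has rank at most $k$.

Each pair is unobserved with probability $(1-\delta)^g\ge1/4$, and in that case it contributes at least $g/4$ to the expected squared error. The average excess error is thus at least $kg/(16m)\ge\frac1{32}\min\{1,k/(\delta m)\}$. The transposed construction gives the bound with $n$ in place of $m$.

(b) We use two standard results.

**Proposition 13** *(i) [Ver18, Theorem 4.6.1, integrated] If $Z$ is a $d\times N$ matrix with $1\le d\le N$ whose columns are independent, centered, isotropic and $O(1)$-subgaussian, then $\mathbb E\|ZZ^\top-NI\|^3\lesssim(Nd)^{3/2}$.*

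*(ii) [Tal95] If $f\ge0$ is a convex $\theta$-Lipschitz function of independent signs, then $f-(\mathbb Ef^2)^{1/2}$ has subgaussian norm $O(\theta)$.*

We will choose a small constant $\alpha\le1/4$, and then a large constant $C_0\ge1/\alpha$. Let $r=\lceil C_0S/n\rceil\ge2k$. For $c$ small enough, $r\le\min\{m,\alpha n\}$.

Take $Z$ uniform in $\{-1,1\}^{r\times n}$. Form $M$ by repeating each row of $Z$ exactly $\lfloor m/r\rfloor$ times and padding with zero rows. The columns of $Z$ are i.i.d., so we may fix the order and the coins of the algorithm.

Averaging the output over repeated rows and zeroing the padding cannot increase its error. This yields an approximation $UW$ of $Z$, where $U$ has $k$ orthonormal columns. With $\Gamma=ZZ^\top-nI$, we get
$$2rn\,\mathcal E(\hat M)\ge\big[\Lambda_k(\Gamma)-\operatorname{tr}(U^\top\Gamma U)\big]+\|U^\top Z-W\|_F^2.\tag{13}$$
Both terms on the right are nonnegative. Since $nr\lesssim S$, it suffices to show that one of them has mean $\Omega(k\sqrt{nr})$.

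The function $j\mapsto\Lambda_j(\Gamma)$ is concave, vanishes at $0$ and $r$, and has maximum $\|\Gamma\|_*/2$. Hence $\Lambda_k(\Gamma)\ge k\|\Gamma\|_*/(2r)$. By Cauchy–Schwarz,
$$(r(r-1)n)^2=(\mathbb E\|\Gamma\|_F^2)^2\le\mathbb E\|\Gamma\|_*\cdot r\,\mathbb E\|\Gamma\|^3.$$
Proposition 13(i) then gives $\mathbb E\Lambda_k(\Gamma)\ge c_0k\sqrt{nr}$ for an absolute constant $c_0>0$.

Split $Z=[Z_1,Z_2]$, where $Z_1$ holds the first $n_1=\lceil\alpha n\rceil$ columns, and let $\omega$ be the memory state after $Z_1$. The matrix $A_\omega=\frac1k\mathbb E[UU^\top\mid\omega]$ has trace one. Let $\Pi_\omega$ project onto its eigenvectors with eigenvalue above $1/(\alpha r)$, so that $\operatorname{rank}\Pi_\omega\le\alpha r$. Set
$$A'_\omega=(I-\Pi_\omega)A_\omega,\qquad\nu=\mathbb E\operatorname{tr}A'_\omega=\tfrac1k\mathbb E\|(I-\Pi_\omega)U\|_F^2.$$

*Case $\nu\le\alpha$: the algorithm has committed too early.* We have
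$$\operatorname{tr}(U^\top\Gamma U)\le k\|\Pi_\omega\Gamma\Pi_\omega\|+2\sqrt k\,\|\Gamma\|\,\|(I-\Pi_\omega)U\|_F.$$
Apply Proposition 13(i) to $Z$, to $Z_1$, and to the projection of $Z_2$ onto the range of $\Pi_\omega$, using that $Z_2$ is independent of $\omega$. The right side has mean $O(k\sqrt{nr}(\sqrt\alpha+\sqrt\nu))$. For $\alpha$ small enough, this is at most $c_0k\sqrt{nr}/2$. The first term of (13) is then large enough.

*Case $\nu>\alpha$: the algorithm has forgotten too much.* For each state $s$, define
$$f_s(Z_1)=\big\|(A'_s)^{1/2}\big(Z_1-\mathbb E[Z_1\mid\omega=s]\big)\big\|_F.$$
The pair $(U,W)$ is a function of $(\omega,Z_2)$, and the conditional mean minimizes squared error. Hence $\mathbb E\|U^\top Z-W\|_F^2\ge k\,\mathbb Ef_\omega(Z_1)^2$.

Each $f_s$ is convex and $(\alpha r)^{-1/2}$-Lipschitz. Under the uniform law of $Z_1$, it satisfies $\mathbb Ef_s^2\ge n_1\operatorname{tr}A'_s$. Proposition 13(ii) and a union bound over the $2^S$ states give
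$$\mathbb Ef_\omega(Z_1)\ge\sqrt{n_1}\,\mathbb E\sqrt{\operatorname{tr}A'_\omega}-O\Big(\sqrt{\frac S{\alpha r}}\Big)\ge\alpha^{3/2}\sqrt n-O\Big(\sqrt{\frac n{\alpha C_0}}\Big).$$
For $C_0$ large enough, this is $\Omega(\sqrt n)$. The second term of (13) then has mean $\Omega(kn)$, and $kn\ge k\sqrt{nr}$. ∎
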